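# How Selective Can Online View Maintenance Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A materialized view over $n$ base tables can be maintained online at a constant competitive ratio if its response-time constraint is relaxed by a constant factor (Munagala, Yang and Yu, 2005). We show that no algorithm with this guarantee can confine itself to a few tables per time step. Suppose an offline scheme meets the constraint while processing one table per step, and the online algorithm relaxes the constraint by a fixed factor $\alpha>1$. For a sufficiently large constant competitive ratio, $\Theta(n^{1/\max(1,\lceil\alpha\rceil-2)})$ tables per step are necessary in the worst case, and sufficient. If maintenance cost is ignored, the answer drops to $\Theta(1+\log n/(\alpha\log\alpha))$ for every $\alpha\ge2$. For fixed non-integer $\alpha>2$, we also determine the tradeoff between these two regimes to within a logarithmic factor. The lower bounds hold for randomized algorithms against an oblivious adversary. The algorithms are deterministic and work for all concave cost functions.

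## 1 Introduction

Deferring the updates to a *materialized view* saves work, because a large batch usually costs less per update than a small one. A *response-time constraint* limits the deferral: the system must always be able to bring the view up to date within a given time. He *et al.* [10] proposed to meet this constraint *selectively*, by processing the updates of some base tables and letting the others wait. Munagala, Yang and Yu [14] gave a constant-competitive online algorithm of this kind, which relaxes the constraint by a constant factor.

That guarantee does not say how selective the algorithm is. A single step may involve every base table, and in fact the guarantee is already met by the policy that processes everything on overflow (Lemma 4). When the base tables are thousands of partitions or remote sources, each needing a worker or a connection, one would like the same guarantee with few tables per step. We determine how far it can be strengthened in this direction.

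**Problem statement.** We use the model of [14]. Processing $x$ updates of base table $v_i$ together costs $f_i(x)$, for $1\le i\le n$. Each $f_i$ is concave and non-decreasing, with $f_i(0)=0$ and $f_i(1)\ge1$, and is therefore subadditive. The *cost* of a set containing $x_i$ updates of each $v_i$ is $\sum_i f_i(x_i)$. In each step, updates arrive, and the scheme then processes some of its pending updates and pays their cost. The cost of those that remain is its *pending cost*. We write OPT for the least total payment of a scheme whose pending cost never exceeds $H$.

A scheme *touches* a table when it processes any of its updates, and *flushes* it when it processes all of them. Its *width* is the largest number of tables it touches in one step. Fix $m\le n$ and put $\nu=n/m$. An input is *admissible* if some scheme of width at most $m$ keeps the pending cost at most $H$. We call this the *reference scheme*, and may assume that it flushes every table it touches.

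For $\alpha,s\ge1$, an *$(\alpha,s)$-algorithm* is an online algorithm that has width at most $sm$ and pending cost at most $\alpha H$ on every admissible input. It knows $m$, $H$ and the $f_i$. It is *$c$-competitive* if it pays at most $c\cdot\mathrm{OPT}+\beta$ on admissible inputs, with $\beta$ independent of the input. A randomized algorithm must always respect the width, but needs to meet the other two bounds only in expectation.

**Our results.** All bounds refer to the worst case over the cost functions and $H$.

1. Fix $\alpha>1$ and a constant $c$ that is large enough in terms of $\alpha$. The least $s$ for which a $c$-competitive $(\alpha,s)$-algorithm exists is $\Theta(\nu^{1/\max(1,\lceil\alpha\rceil-2)})$ (Sections 2 and 3). Thus for $\alpha\le3$ some step must touch a constant fraction of all tables, and no constant relaxation permits $s=\nu^{o(1)}$.
2. If cost is ignored, the least $s$ is $\Theta(1+\log\nu/(\alpha\log\alpha))$, uniformly over $\alpha\ge2$ (Sections 4 and 5). The lower bound holds even when every $f_i(x)=x$.
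3. Fix an integer $k\ge1$ and $\alpha\in(k+1,k+2)$. Once $s$ exceeds a suitable multiple of $\log 2\nu$, the best competitive ratio is $1+\nu^{1/k}/s$, to within a factor $O((\log2\nu)^{1-1/k})$ (Section 5).

Both lower bounds run in rounds of rapidly decreasing length. The reference scheme knows when a round will end and cleans up in time. The online algorithm is left with a residue spread over more tables than it can touch during the rest of the input, so the residues add up.

**Related work.** Neither [10] nor [14] restricts the width, and we know of no earlier bounds on it. For $f_i(x)=x$, maintenance with bounded width is *broadcast scheduling*, with the objective of minimizing the largest number of outstanding requests. The closest lower bound is due to Kalyanasundaram, Pruhs and Velauthapillai [11]. They showed that no constant-speed algorithm is locally competitive, that is, keeps its backlog within a constant factor of the adversary's at every moment. Our second result rules out even staying within a constant factor of the adversary's *peak* backlog, and identifies the speed required. In contrast, constant speed suffices for total waiting time [3, 7] and for maximum weighted waiting time [4].

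Logarithmic bounds are also known for cup games and switch queues [1, 2, 6, 9]. These concern the fullest queue rather than the total, and have no batching cost.

We borrow several tools. Lemma 4 adapts the classical analysis of flush-when-full paging [12, 16], and Lemma 3 adapts the random-request lower bound for paging [8, 13]. Background processes with geometric periods are standard in deamortization [15]. Splitting requests at the adversary's last service follows [3, 7]. The waiting rule of Section 5 adapts those of Chekuri and Moseley [5] and Chekuri, Im and Moseley [4].

## 2 Polynomial Lower Bound

Throughout this section, $A$ is a randomized $c$-competitive $(\alpha,s)$-algorithm, where $c\ge1$. We first dispose of its additive constant.

**Lemma 1.** *There is an input $\sigma$ such that, for every admissible $\tau$, the concatenation $\sigma\tau$ is admissible and the expected payment of $A$ during $\tau$ is at most $c\cdot\mathrm{OPT}(\tau)+(c+1)H$.*

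*Proof.* The quantity $D(\sigma)=c\cdot\mathrm{OPT}(\sigma)-\mathbb E[A(\sigma)]$ is bounded below on admissible inputs. Choose an admissible $\sigma$ within $H$ of the infimum. Appending $n$ empty steps leaves OPT unchanged and cannot increase $D$, so we append them.

Any scheme can empty all tables during these steps, one at a time. Hence $\sigma\tau$ is admissible and $\mathrm{OPT}(\sigma\tau)\le\mathrm{OPT}(\sigma)+H+\mathrm{OPT}(\tau)$. The claim now follows from $D(\sigma\tau)\ge D(\sigma)-H$. $\square$

Fix an integer $k\ge1$, and let $q\ge8$ be an integer with $n\ge3mq^k$. Take disjoint groups of tables $G_0,\dots,G_k$ and $B$, with $|G_\ell|=mq^\ell$ and $|B|=mq$. Put $H=mq^k$. A table in a group $G$ has the constant cost $f(x)=H/|G|$ for $x\ge1$.

A *cycle* on $G_\ell$ sends one update to each of its tables, $m$ tables per step, and so lasts $q^\ell$ steps. After $\sigma$ we present rounds $k,k-1,\dots,0$, where round $\ell$ is a sequence of cycles on $G_\ell$. In the first step of round $0$, every table of $B$ also receives an update.

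Every prefix $\tau$ of such a sequence of rounds is admissible: process the cycles on arrival and leave $B$ pending. Also $\mathrm{OPT}(\tau)\le(k+1)H$: flush $B$ on arrival, and flush each $G_\ell$ with $\ell\ge1$ at the end of its round.

**Lemma 2.** *Let $\alpha<k+2$, and set*
$$\eta=\frac{k+2-\alpha}{4(k+2)},\qquad R=\left\lceil\frac{c(k+2)+1}{\eta}\right\rceil,\qquad q=\left\lceil\frac{2sR}{\eta}\right\rceil.$$
*If $n\ge3mq^k$, then $A$ does not exist for the above cost functions.*

*Proof.* Call a cycle *cheap* if the expected payment of $A$ during it is at most $\eta H$. End each round with its first cheap cycle. This rule depends only on the distribution of $A$, so the input is oblivious. By Lemma 1, the expected payment on any prefix of the rounds is at most $(c(k+2)+1)H\le R\eta H$. Hence each round has at most $R$ cycles.

During the last cycle of round $\ell$, the algorithm touches an expected fraction at most $\eta$ of $G_\ell$. Every other table of $G_\ell$ then has a pending update. For $\ell\ge1$, the later rounds last at most $2Rq^{\ell-1}$ steps in total. In that time $A$ touches at most $2smRq^{\ell-1}\le\eta|G_\ell|$ tables. Similarly, it touches at most $smR\le\eta|B|$ tables during round $0$.

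Each of the $k+2$ groups therefore ends with expected pending cost at least $(1-2\eta)H$. The total exceeds $\alpha H$. $\square$

When $\alpha=k+2$, one round must leave slightly more than $H$ behind.

**Lemma 3.** *Let $\alpha=k+2$. There is a $q=O(s)$, with a constant depending only on $k$ and $c$, such that if $n\ge3mq^k$, then $A$ does not exist for suitable constant cost functions.*

*Proof.* Fix an integer $h$ with $\ln h\ge4c$, and let $q$ be a multiple of $h+1$. Multiply the costs in $G_k$ by $1+1/h$, and split $G_k$ into $h+1$ equal parts, each of cost $H/h$. A *request* to a part sends one update to each of its tables, $m$ per step.

We claim that for some $N$ depending only on $c$, some sequence of at most $N$ requests after $\sigma$ leaves expected pending cost more than $(1+\frac1{2h})H$ on $G_k$. Suppose not, and issue $N$ independent uniform requests. Before each request, the tables of $G_k$ with nothing pending have expected total cost at least $H/(2h)$. Each of them is hit with probability $1/(h+1)$. Between two such hits on a table, $A$ must touch it. So $A$ pays in expectation at least
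$$\frac{NH}{2h(h+1)}-2H.$$

Now cut the requests greedily into maximal runs that contain at most $h$ distinct parts. Flushing an absent part at the start of each run keeps the pending cost at most $H$, and costs at most $H/h$ per run. The run lengths are independent and identically distributed, with mean $(h+1)\sum_{j=1}^h1/j\ge4c(h+1)$. By the elementary renewal theorem,
$$c\cdot\mathbb E[\mathrm{OPT}]\le(1+o(1))\frac{NH}{4h(h+1)}\qquad(N\to\infty).$$
For large $N$ this contradicts Lemma 1, which proves the claim.

Use the sequence from the claim as round $k$, and build the other rounds as before. The inputs remain admissible, and now have $\mathrm{OPT}\le(N+k)H$. Take $\eta=1/(4h(k+2))$ and $R=\lceil(c(N+k+1)+1)/\eta\rceil$. Let $q$ be the least multiple of $h+1$ that is at least $2sR/\eta$.

As in Lemma 2, $G_k$ loses at most $2\eta H$ after its round, and each other group retains at least $(1-2\eta)H$ in expectation. The final expected pending cost exceeds $(k+2)H+H/(2h)-2(k+2)\eta H=\alpha H$. $\square$

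Since $q=O(cs)$ in Lemma 2, we obtain the following.

**Theorem 1.** *Fix an integer $k\ge1$ and $\alpha<k+2$. There is a $\gamma>0$ such that, whenever $cs\le\gamma\nu^{1/k}$, there are constant cost functions and a bound $H\le n$ for which no randomized $(\alpha,s)$-algorithm is $c$-competitive. The same holds for $\alpha=k+2$, with $\gamma$ depending also on $c$.*

**Remark.** For $\alpha<k+1$, the bound holds even if OPT is restricted to width $m$. Omit $B$, and replace $k+2$ by $k+1$ in the definition of $\eta$. The scheme that flushes each table at its last update has width $m$, keeps the pending cost at most $H$, and pays at most $(k+1)H$. The proofs of Lemmas 1 and 2 then apply with $k+1$ groups.

## 3 Matching Constant-Competitive Algorithm

Fix $\delta>0$. Arriving updates enter a *buffer*. If the buffer costs more than $(1+\delta)H$ after the arrivals of a step, the step is an *overflow*, and the whole buffer is *released*.

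**Lemma 4.** *The costs of the released sets sum to at most $(1+1/\delta)\,\mathrm{OPT}$.*

*Proof.* Consider a released set of cost $F$, and the steps after the previous overflow up to and including its release. The optimal scheme either processes each update of the set during these steps or holds it at their end. By subadditivity, it pays at least $F-H\ge F\delta/(1+\delta)$ during these steps. $\square$

Processing each set on release is therefore $\alpha/(\alpha-1)$-competitive with relaxation $\alpha=1+\delta$, but has width up to $n$. We now spread this work out.

Let $\alpha=k+1+\varepsilon$, with $k\ge1$ an integer and $\varepsilon>0$. Put
$$\delta=\frac{\varepsilon}{2k},\qquad C=\left\lceil\frac{4k(\alpha+1)}{\varepsilon}\right\rceil,\qquad q=\lceil\nu^{1/k}\rceil.$$
The algorithm runs $k$ *sweepers*. Sweeper $\ell$ divides time into periods of $q^{\ell-1}$ steps. In the first step of a period, after any release, it lists the $(C+1)mq^\ell$ tables whose released pending updates cost the most, or all tables if there are fewer. During the period it visits the listed tables, $(C+1)mq$ per step, and processes their released updates. Note that sweeper $k$ lists every table.

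The following notation is also used in Section 5. Let $z_i(t)$ and $z_i^*(t)$ be the pending costs of $v_i$ after step $t$ in the algorithm and in the reference scheme. Let $r_i\le t$ be the last step in which the reference scheme flushed $v_i$, or $0$ if there is none. An update of $v_i$ that the algorithm holds after step $t$ is *stale* if it arrived by step $r_i$. Write $\lambda_i(t)$ for the cost of the stale updates of $v_i$. All its other pending updates are also pending in the reference scheme, so
$$z_i(t)\le z_i^*(t)+\lambda_i(t).\tag{1}$$

**Lemma 5.** *On an admissible input, the pending cost never exceeds $\alpha H$.*

*Proof.* We use induction on $t$. Let $u_\ell$ be the first step of the last period that sweeper $\ell$ has completed by the end of step $t$, or $0$ if there is none. Then $u_1=t$ and $t-u_\ell<2q^{\ell-1}$. The *level* of $v_i$ is the largest $\ell$ with $r_i\le u_\ell$.

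The stale updates of level-$\ell$ tables arrived by step $u_\ell$, so there are none if $u_\ell=0$. Those that were still in the buffer when sweeper $\ell$ made its list in step $u_\ell$ cost at most $(1+\delta)H$ in total. The others had been released, so they belong to unlisted tables. In particular, there are no others for $\ell=k$.

Let $\ell<k$. Set aside the at most $m$ tables that the reference scheme flushes in step $u_\ell$. The arrivals of that step on the remaining tables cost at most $H$. By induction, these tables held cost at most $(\alpha+1)H$ when the list was made. If any table is unlisted, at least $Cmq^\ell$ of the remaining tables are listed. So each unlisted table held released updates of cost at most $(\alpha+1)H/(Cmq^\ell)$.

A level-$\ell$ table has $r_i>u_{\ell+1}$, so there are at most $2mq^\ell$ such tables. Their stale updates that were released by step $u_\ell$ therefore cost at most $2(\alpha+1)H/C\le\varepsilon H/(2k)$. By (1), the pending cost is at most $H+k(1+\delta)H+\varepsilon H/2=\alpha H$. $\square$

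**Theorem 2.** *For a fixed integer $k\ge1$ and fixed $\alpha>k+1$, there is a deterministic $(\alpha,O(\nu^{1/k}))$-algorithm with competitive ratio $1+2k/(\alpha-k-1)$. Consequently, for fixed $\alpha>1$ and any sufficiently large constant $c$, the least $s$ that admits a $c$-competitive $(\alpha,s)$-algorithm for all concave costs is $\Theta(\nu^{1/\max(1,\lceil\alpha\rceil-2)})$.*

*Proof.* The width is at most $k(C+1)mq$. Updates of one table that are released together are processed together, so subadditivity and Lemma 4 give the ratio. For the second statement, take $k=\max(1,\lceil\alpha\rceil-2)$ and apply Theorem 1. When $\alpha\le2$, the upper bound comes from processing each set on release. $\square$

## 4 Logarithmic Lower Bound for Linear Costs

In Section 2, competitiveness forced the algorithm to stop working. We now let it work as much as its width permits. Let $f_i(x)=x$ for all $i$, so that the pending cost counts updates. We may round $s$ up to an integer. Put
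$$J=16s,\qquad K=\lfloor8\alpha\rfloor+1,\qquad d_j=2K^{JK-j}\quad(0\le j\le JK),$$
and let $W=md_0$ and $H=2JW$. Divide the tables into *bundles* of $m$.

The input has rounds $p=0,\dots,K-1$, and steps are numbered from $1$ within each round. Round $p$ has the $J$ *stages* $j=pJ,\dots,(p+1)J-1$. In every even step a fresh bundle enters the first stage of the round. A bundle spends $d_j$ steps in stage $j$ and then enters the next stage of the round, if there is one. When it enters stage $j$, each of its tables receives $d_0/d_j$ updates, for a total of $W/d_j$. A bundle receives nothing after its round ends.

Round $p$ lasts $T_p$ steps, where $2d_{pJ}<T_p\le3d_{pJ}$ is chosen below. The whole input lasts at most $6d_0$ steps, so it uses at most $3d_0$ bundles.

**Lemma 6.** *The input is admissible for every choice of the $T_p$.*

*Proof.* In round $p$, the reference scheme performs two kinds of flush. It flushes a bundle in the last step of its last stage, which is an odd step. For each stage $j$, it also flushes on entry every bundle that enters stage $j$ during $(T_p-d_j,\,T_p-d_{j+1}]$. Entries occur in even steps, and these intervals are disjoint. So the width is $m$.

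At any time, stage $j$ contains at most $d_j/2$ bundles, each with at most $2W/d_j$ updates. The current round thus contributes at most $JW$ to the pending cost.

When the round ends, a bundle in stage $j$ is nonempty only if it entered that stage in the last $d_{j+1}$ steps. Such bundles hold at most $(d_{j+1}/2)(2W/d_j)=W/K$ updates per stage. Each finished round therefore leaves at most $JW/K$, and the total never exceeds $2JW=H$. $\square$

**Lemma 7.** *For every randomized algorithm of width at most $sm$, the $T_p$ can be chosen so that the final expected pending cost is at least $KH/8$.*

*Proof.* Suppose the earlier rounds are fixed. Write $D=d_{pJ}$, and imagine running round $p$ for $3D$ steps. An update is *current* while its bundle remains in the stage in which the update arrived. It is *intact* while its table has not been touched since its arrival.

The stage lengths sum to less than $2D$. So in each step $t\in(2D,3D]$, stage $j$ contains exactly $d_j/2$ bundles, and $JW/2$ updates are current.

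Count the pairs consisting of such a step $t$ and an update that is current in step $t$ but not intact after it. Each pair is caused by a touch in $(D,3D]$, made while the update was current. A touch in stage $j$ causes at most $(d_0/d_j)\,d_j=d_0$ pairs. Hence there are at most $2Dsm\,d_0=DJW/8$ pairs.

By averaging, there is a $T_p\in(2D,3D]$ at which the expected number of current intact updates is at least $3JW/8$. End the round there.

The later rounds last at most $6d_{(p+1)J}$ steps. One touch affects at most $d_0/(Kd_{(p+1)J})$ of the updates just counted. So at most $6sW/K\le JW/8$ of them stop being intact. Each of the $K$ rounds therefore contributes at least $JW/4=H/8$ to the final expected pending cost. $\square$

Since $K>8\alpha$, no $(\alpha,s)$-algorithm exists when $\nu\ge3d_0=6K^{16sK}$.

**Theorem 3.** *Let $\alpha,s\ge1$, and let every $f_i(x)=x$. If a randomized $(\alpha,s)$-algorithm exists for every $H$, then $s=\Omega(\log\nu/(\alpha\log2\alpha))$, with an absolute constant.*

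## 5 Algorithms of Smaller Width

We first give a simple rule that matches Theorem 3 for constant $\alpha>1$. We then refine it for growing $\alpha$, and finally make it competitive. All inputs in this section are admissible.

**The waiting rule.** Fix an integer $p\ge1$ and put $\Lambda=H/(pm)$. Let $y_i(t)$ be the cost of the pending updates of $v_i$ after the arrivals of step $t$, before any processing. Table $v_i$ is *due* in step $t$ if, for some $u\le t$, it was not flushed in steps $u,\dots,t-1$ and $y_i(u)(t-u+1)\ge\Lambda/2$. The rule flushes the $13pm$ due tables with the largest $y_i(t)$, or all due tables if there are fewer.

**Lemma 8.** *Suppose an algorithm follows the waiting rule and possibly makes additional flushes. If it does not flush $v_i$ in steps $u,\dots,t$, then $y_i(u)(t-u+1)<\Lambda$.*

*Proof.* Take a counterexample with $t$ minimal, and let $\theta=y_i(u)$. Let $I$ consist of the last $\Delta=\lfloor(t-u+1)/2\rfloor+1$ steps up to $t$. Then $\Delta\ge\Lambda/(2\theta)$, and $v_i$ is due throughout $I$. So the rule makes $13pm\Delta$ flushes in $I$, each of a due table of cost at least $\theta$. We bound their number in two parts.

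First consider such a flush of $v_j$ in step $t'$, where the previous flush of $v_j$ occurred in a step $t''\in I$. For at most $m\Delta$ of these, the reference scheme flushes $v_j$ in $(t'',t']$. For each of the others, being due implies $\sum_{x\in(t'',t']}z_j^*(x)\ge\Lambda/2$. These intervals are disjoint for each table, so there are at most $2H\Delta/\Lambda=2pm\Delta$ others.

Next consider a flush that is the first of its table $v_j$ in $I$. Define $r_j$ with respect to step $t$. At most $5m\Delta$ tables have $r_j>\max(0,t-5\Delta)$. For any other table, the flushed updates that arrived by step $r_j$, if any, waited through steps $r_j,\dots,t-\Delta$. By the minimality of $t$, they cost less than $\Lambda/(4\Delta)\le\theta/2$. The remaining flushed updates then cost at least $\theta/2$, so $z_j^*(t)\ge\theta/2$. There are at most $2H/\theta\le4pm\Delta$ such tables.

The total is at most $(6+6p)m\Delta<13pm\Delta$, a contradiction. $\square$

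Define the *age* of $v_i$ as $a_i(t)=t-r_i+1$, or $\infty$ if $r_i=0$. At most $m$ tables share any finite age. Lemma 8 gives
$$\lambda_i(t)\le\Lambda/a_i(t).\tag{2}$$
By (1), the pending cost is at most $H+(H/p)(1+\ln\lceil\nu\rceil)$. So for every fixed $\delta>0$, a suitable $p$ makes the waiting rule a $(1+\delta,O(\log2\nu))$-algorithm.

**Saving a factor $\log\alpha$.** Under (2), a range of ages spanning a factor $K$ may contribute about $m\Lambda\ln K$. We add queues that reduce this to $O(m\Lambda)$ for most ranges.

Fix an integer $K\ge2$, and let $L\ge1$ be least with $K^L\ge\nu$. For each *band* $g=0,\dots,L-1$, put $w_g=K^g$, $\theta_g=\Lambda/(K^2w_g)$, and
$$A_g(t)=\sum_{i:\ z_i(t)\ge\Lambda/(Kw_g)}\min\bigl(z_i(t),\,\Lambda/w_g\bigr).$$
The band is *quiet* after step $t$ if $A_g(t)\le m\Lambda$, and *busy* otherwise. All bands are quiet after step $0$. Band $g$ keeps a FIFO queue $Q_g$ of distinct tables, and divides time into *blocks* of $w_g$ steps. In step $t$, the algorithm does the following.

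1. It applies the waiting rule.
2. It *serves* the $48p$ lowest-numbered bands that were busy after step $t-1$, or all of them if there are fewer. A served band removes up to $20m$ tables from the head of its queue and flushes them.
3. For each band $g$ whose block ends now, it appends to $Q_g$ every table not already there whose arrivals in the block cost at least $\theta_g$.
4. It empties the queues of all bands that are now quiet.

The width is at most $973pm$. In the next three lemmas, fix a band $g$ and write $w=w_g$.

**Lemma 9.** *If band $g$ is busy after each of the steps $u,\dots,u+w-1$, then it is served in at least $w/2$ of the steps $u+1,\dots,u+w$.*

*Proof.* We bound $S=\sum_{t=u}^{u+w-1}\sum_{g'<g}A_{g'}(t)$. Table $v_i$ contributes at time $t$ only if $z_i(t)\ge\Lambda/w$. It contributes at most $3z_i(t)$, because the caps $\Lambda/w_{g'}$ are geometric and at most one of its terms lies below its cap. By (1) and (2), such a table either has $z_i(t)\le2z_i^*(t)$, or has both $z_i(t)\le2\lambda_i(t)$ and $a_i(t)\le2w$.

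The second case involves at most $3mw$ flushes of the reference scheme. After such a flush, and until the next reference flush of that table, $\lambda_i$ stays constant up to the algorithm's flush and is then zero. By Lemma 8, these values sum to at most $\Lambda$. Hence $S\le6(Hw+3mw\Lambda)\le24pw\,m\Lambda$.

Each step in which band $g$ is passed over requires $48p$ busy lower bands, which add at least $48p\,m\Lambda$ to $S$. So there are at most $w/2$ such steps. $\square$

Call band $g$ *clean* at time $t$ if at most $mw$ tables have $z_i^*(t)\ge\theta_g$. Let $T=w\lfloor t/w\rfloor$.

**Lemma 10.** *If band $g$ is clean at time $t$, then every entry of $Q_g$ after step $T$ was appended in step $T$.*

*Proof.* Let $Q(a)$ be the queue after step $T-aw$. If the claim fails, there are integers $a\ge0$ and $b\ge\max(2a,1)$ such that $Q(a)$ has an entry appended in step $T-bw$. Choose such a pair with $b$ maximal.

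The band was busy throughout this entry's wait. By Lemma 9, at least $10mw(b-a)\ge5mwb$ entries ahead of it were removed. So $|Q(b)|>5mwb$.

By the maximality of $b$, every entry of $Q(b)$ was appended in step $T-(2b-1)w$ or later. Each table in $Q(b)$ thus received updates of cost at least $\theta_g$ after step $T-2bw$. Either the reference scheme flushed it in $(T-2bw,\,t]$, or it has $z_i^*(t)\ge\theta_g$. Hence $|Q(b)|\le(2b+1)mw+mw\le4mwb$, a contradiction. $\square$

**Lemma 11.** *If band $g$ is clean at time $t$, then the tables with $2w\le a_i(t)<2Kw$ satisfy $\sum_i\lambda_i(t)\le8m\Lambda$.*

*Proof.* There are at most $2mKw$ such tables, and their stale updates arrived by step $t-2w+1\le T-w$. Let $\rho\le t$ be the last step after which the band was quiet. We cover the stale updates by three sets.

Those that arrived by step $\rho$ cost at most $\min(z_i(\rho),\Lambda/w)$ on $v_i$, by (2). Their total is at most $A_g(\rho)+2mKw\cdot\Lambda/(Kw)\le3m\Lambda$.

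Those that arrived by step $T-2Kw$ cost at most $\Lambda/(2Kw)$ per table, by Lemma 8. Their total is at most $m\Lambda$.

The rest arrived in at most $2K$ blocks, each ending in a step $e$ with $\rho<e\le T-w$. Suppose the arrivals of $v_i$ in such a block cost at least $\theta_g$. Then $v_i$ is in $Q_g$ after step $e$, and by Lemma 10 that entry is gone after step $T$. The band was busy throughout, so $v_i$ was flushed, and none of these arrivals is pending. Each block therefore contributes at most $\theta_g$ per table. The total is at most $2mKw\cdot2K\theta_g=4m\Lambda$. $\square$

**Theorem 4.** *For every $\alpha\ge2$ and all concave costs, there is a deterministic $(\alpha,s)$-algorithm with $s=O(1+\log\nu/(\alpha\log\alpha))$. In the worst case this is optimal to within an absolute constant, even among randomized algorithms.*

*Proof.* Fix $t$, and sort the values $z_i^*(t)$ in decreasing order. If band $g$ is not clean, the values with ranks in $(mw_g/K,\,mw_g]$ sum to at least $mw_g\theta_g/2=H/(2pK^2)$. These ranges are disjoint, so at most $2pK^2$ bands are not clean. By (2), the ages in $[2w_g,2Kw_g)$ contribute at most $Km\Lambda=KH/p$ for each such band.

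Tables of age $1$ contribute at most $m\Lambda$, and so do tables of age at least $2K^L$. By (1) and Lemma 11, the pending cost is at most
$$\Bigl(1+2K^3+\frac{8L+2}{p}\Bigr)H.$$
For $\alpha\ge34$, take $K=\lfloor((\alpha-2)/4)^{1/3}\rfloor$ and $p=\lceil20L/\alpha\rceil$. The bound is then at most $\alpha H$, and the width is as claimed. For $2\le\alpha<34$, use the waiting rule alone. Optimality follows from Theorem 3. $\square$

**Trading cost for width.** Fix an integer $k\ge1$ and $\alpha>k+1$, and define $\delta$ by $(k+1)(1+\delta)=\alpha$. We simulate a separate copy $V$ of the waiting rule, with relaxation $1+\delta$ and width at most $s_0m$, where $s_0=O(\log2\nu)$ is an integer. For $s\ge2s_0$, put
$$d=\lfloor s/s_0\rfloor-1,\qquad b=\left\lceil\frac{\max\bigl(2,(2\nu/s_0)^{1/k}\bigr)}{d}\right\rceil,\qquad q=bd,\qquad M=ds_0m.$$

Overflows and releases are determined from the arrivals as in Section 3, regardless of what has been processed. A *phase* is a maximal run of steps without an overflow, so its arrivals cost at most $(1+\delta)H$.

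The algorithm copies each flush of $V$, with one exception: once it has copied $b$ flushes of a table in a phase, it *refuses* further flushes of that table in that phase. At the overflow that follows the phase, it pushes each table that had a refusal onto a stack. In every step, after any pushes, it pops up to $M$ entries and processes the released updates of those tables. The width is at most $s_0m+M\le sm$.

A phase is *live* if it contains a refusal and is either still running or has an entry on the stack.

**Lemma 12.** *At most $k$ phases are live after any step $t$.*

*Proof.* Number the live phases $1,2,\dots$ from the most recent. Let $X_j$ be the number of steps from the start of phase $j$ through $t$. Then $X_1>b$, since phase $1$ contains a refusal. For $j\ge2$, let $x_j$ be the number of steps from the overflow that follows phase $j$ through $t$. Then $x_j\ge X_{j-1}$.

A phase of length $D$ pushes at most $n$ entries, and also at most $s_0mD/b=MD/q$. For $j\ge2$, phase $j$ still has an entry on the stack. So $Mx_j$ entries have been popped since its overflow, all from this phase or later ones. It follows that
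$$Mx_j<MX_j/q\qquad\text{and}\qquad Mx_j<n+Mx_j/q.$$
Thus $X_j>qx_j$ and, since $q\ge2$, $x_j<2n/M$. A live phase numbered $k+1$ would have $x_{k+1}>bq^{k-1}=q^k/d\ge2n/M$, which is impossible. $\square$

**Theorem 5.** *Fix an integer $k\ge1$ and $\alpha>k+1$. There is a constant $C_0$ such that, for every $s\ge C_0\log2\nu$ and all concave costs, some deterministic $(\alpha,s)$-algorithm has competitive ratio*
$$O\bigl(1+\nu^{1/k}(\log2\nu)^{1-1/k}/s\bigr).$$
*If also $\alpha<k+2$, then the best ratio of a randomized $(\alpha,s)$-algorithm is $\Omega(1+\nu^{1/k}/s)$ in the worst case.*

*Proof.* Consider an update that the algorithm holds but $V$ has processed. The flush in which $V$ processed it was refused. The preceding flush of that table by $V$ lies in the same phase, so the update arrived in that phase. The phase is live, since popping the table's entry would have processed the update. By Lemma 12, the pending cost is at most $(1+\delta)H+k(1+\delta)H=\alpha H$.

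The updates of one table in one released set, or in the final buffer, are processed in at most $b+1$ pieces. By Lemma 4, the algorithm pays at most $(b+1)\bigl((1+1/\delta)\mathrm{OPT}+(1+\delta)H\bigr)$. Since $d\ge s/(3s_0)$, the ratio $O(b)$ is as stated. The lower bound is Theorem 1. $\square$

## 6 Conclusions

We have determined how many tables per step an online algorithm must process under a relaxed response-time constraint. With constant relaxation, meeting the constraint alone takes a logarithmic factor more tables than an offline scheme needs. Being constant-competitive as well takes a polynomial factor more. Randomization improves neither bound.

Two questions remain. One is whether the logarithmic factor in Theorem 5 can be removed for $k\ge2$. The other is what happens when each step is limited in its processing cost rather than in the number of tables it touches, a setting our lower bounds do not cover.
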